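# The Sharp Bandwidth Threshold for Kernel Regression with Empirical CDF Transformed Data under Polynomial Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel regression estimator computed from empirical CDF transformed data is compared, at an interior point, with the estimator that uses the true CDF's. Huang (2012) showed that the difference is negligible for IID data when $nh^4\to\infty$, $nh^5=O(1)$ and the kernel has five derivatives. Here the data are stationary and strongly mixing at rate $O(j^{-r})$, $r>2$, and pairs of covariates have locally bounded densities. The kernel has bounded variation and compact support. The response function is bounded and has small average oscillation, the regression function is slightly smoother than Hölder-$1/2$ at the point, and the conditional variance is continuous and positive there. For bandwidths with $h\to0$ and $nh\to\infty$, the difference is shown to be negligible if and only if $nh^2\to\infty$. The two estimators nevertheless have the same normal limit for all these bandwidths. Their joint limit is a normal mixture when $nh^2\to c\in(0,\infty)$, and they are asymptotically independent when $nh^2\to0$.

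**Keywords:** kernel regression estimator, empirical CDF, strong mixing, concomitants, asymptotic distribution

## 1 Introduction, Literature Review and Objectives

Let $\{(X_i,Y_i,Z_i)\}_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^3$ with continuous marginal CDF's $F_X,F_Y,F_Z$, observed for $1\le i\le n$. Put $V_i=(F_X(X_i),F_Y(Y_i))$ and $W_i=F_Z(Z_i)$, and let $\hat V_i$ and $\hat W_i$ be the same quantities computed with the empirical CDF's. Given functions $g$ on $[0,1]^2$ and $\lambda$ on $[0,1]$, the target is
$$g_1(u_0)=E[g(V_1)\mid\lambda(W_1)=u_0].$$
With a kernel $k$ and a bandwidth $h=h_n$, it is estimated by
$$\hat g_1(u_0)=\frac{\sum_{i=1}^n g(\hat V_i)k_n(\hat W_i)}{\sum_{i=1}^n k_n(\hat W_i)},\qquad k_n(w)=k\Big(\frac{u_0-\lambda(w)}h\Big).\tag{1}$$
Let $\tilde g_1(u_0)$ denote (1) with $(V_i,W_i)$ in place of $(\hat V_i,\hat W_i)$.

Estimators of this form arise when the conditional independence test of Huang (2010) [6] is applied to transformed data, as is done for time series in Cheng and Huang (2012) [2]. To justify the transformation, Huang (2012) [7] showed that $\hat g_1(u_0)-\tilde g_1(u_0)=o_p(1/\sqrt{nh})$. That result requires IID data, five derivatives of $k$ and $\lambda$, three derivatives of $g$, $nh^4\to\infty$ and $nh^5=O(1)$. It therefore does not cover the dependent data in [2].

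A closely related estimator, due to Yang (1981) [13], has weights $k([\hat F_Z(z_0)-\hat W_i]/h)$. Stute (1984) [12] proved its asymptotic normality for twice differentiable kernels when $nh^3\to\infty$. Yoshihara (1988) [14] and Mehra, Ramakrishnaiah and Sudhakara Rao (1991) [8] treated mixing data. The window of that estimator is anchored at the fixed point $z_0$. The window in (1) is anchored at a sample quantile, whose fluctuations are of order $n^{-1/2}$ and may be much larger than $h$.

The effect of ranks on bivariate copula density estimators is studied in Faugeras (2009) [4] and Geenens, Charpentier and Paindaveine (2017) [5], for IID data and smooth kernels. In that problem consistency already requires $nh^2\to\infty$. For IID data, the responses are conditionally independent given the ordered covariates (Bhattacharya (1974) [1]), which gives direct access to windows at sample quantiles. This property is not available under mixing.

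The objective here is to determine, for strongly mixing data, exactly which bandwidths make the transformation negligible, and what happens for the others. Under the assumptions in Section 2, the answer is $nh^2\to\infty$. For smaller bandwidths the two estimators differ at first order but still have the same limit distribution. To my knowledge, the necessity of the threshold and the joint limits are new even for IID data, and the normal limit for $nh^2\to0$ is new under mixing.

## 2 Approach and Main Result

Write $\nu=nh$. In the notation of [7], with the argument $u_0$ suppressed, let
$$\tilde m=\frac1\nu\sum_{i=1}^n[g(\hat V_i)-g_1(u_0)]k_n(\hat W_i),\qquad \tilde f_\lambda=\frac1\nu\sum_{i=1}^nk_n(\hat W_i),$$
and let $m$ and $\hat f_\lambda$ be the corresponding sums for $(V_i,W_i)$. Then $\hat g_1-g_1=\tilde m/\tilde f_\lambda$ and $\tilde g_1-g_1=m/\hat f_\lambda$. The effect of the transformation is measured by
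$$d_1=\tilde m-m,\qquad d_2=\tilde f_\lambda-\hat f_\lambda .$$

The approach is to treat the transformation as a random shift of the window, instead of expanding the kernel. When $nh^2\to0$, the shift spans many window widths and depends on the data inside the window. In that case one part of the sample is used to randomize the position of the window relative to the other part.

Let $u_0=\lambda(w_0)$ with $0<w_0<1$, and let $J\subset(0,1)$ be an open interval containing $w_0$. The assumptions are as follows.

- **(A1)** The strong mixing coefficients satisfy $\alpha(j)=O(j^{-r})$ for some $r>2$.
- **(A2)** On $J^2$, the pairs $(W_0,W_j)$ have densities bounded uniformly in $j\ge1$.
- **(A3)** $k$ has bounded variation and compact support, and $\int k\ne0$. The function $\lambda$ is strictly monotone and has a derivative $b\neq0$ at $w_0$.
- **(A4)** $g$ is bounded and measurable. For suitable versions of $\mu(w)=E[g(V_1)\mid W_1=w]$ and $\sigma^2(w)=Var[g(V_1)\mid W_1=w]$, the function $\sigma^2(\cdot)$ is continuous at $w_0$ and $\mu(w)-\mu(w_0)=o(|w-w_0|^{1/2})$. Here $g_1(u_0)=\mu(w_0)$.
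- **(A5)** $h\to0$ and $nh\to\infty$.
- **(A6)** $\sqrt{nh}\,\omega(M/\sqrt n)\to0$ for every $M>0$, where
$$\omega(\delta)=\operatorname*{ess\,sup}_{w\in J}E\Big[\sup_{\|y-V_1\|_\infty<\delta}|g(y)-g(V_1)|\ \Big|\ W_1=w\Big].$$

If $\omega(\delta)=O(\delta)$, then (A6) follows from $h\to0$. This covers every Lipschitz $g$. It also covers indicators of rectangles when the coordinates of $V_1$ have bounded conditional densities. At interior points, the setting of [7] satisfies (A1)–(A6) and the additional conditions in part (iv) below.

Define
$$\tau^2(t)=\sum_{j\in\mathbb Z}Cov(1\{W_0\le t\},1\{W_j\le t\}),\qquad R_k(y)=\frac{\int k(s)k(s+y)\,ds}{\int k^2},$$
and put $\tau=\tau(w_0)$, $\sigma=\sigma(w_0)$ and $v=\sigma^2\int k^2/|b|$. Throughout, $G,G_1,G_2$ are independent $N(0,1)$ variables, independent of the data.

**Theorem 1** *Suppose that (A1)–(A6) hold.*

*(i) Both $\sqrt{nh}(m-Em)$ and $\sqrt{nh}(\tilde m-Em)$ converge in distribution to $N(0,v)$, and $d_2=O_p(1/\sqrt{nh})$.*

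*(ii) If $nh^2\to c\in[0,\infty]$, then*
$$\sqrt{nh}\,(m-Em,\ \tilde m-Em)\Rightarrow\sqrt v\,\big(G_1,\ \varrho G_1+\sqrt{1-\varrho^2}\,G_2\big),$$
*where $\varrho=1$ if $c=\infty$, $\varrho=R_k(b\tau G/\sqrt c)$ if $0<c<\infty$, and $\varrho=0$ if $c=0$.*

*(iii) If $nh^2\to\infty$, then $d_1=o_p(1/\sqrt{nh})$. If $\sigma>0$, the converse also holds.*

*(iv) If $nh^2\to\infty$, $\omega(\delta)=O(\delta)$ and $\mu(w)-\mu(w_0)=O(|w-w_0|)$, then*
$$d_1=O_p(n^{-1/2}+n^{-3/4}h^{-1}).$$

In particular, $d_1=O_p(n^{-1/2})$ at interior points under the conditions of [7]. For the estimators themselves, let $\beta_n=Em/E\hat f_\lambda$ be the usual smoothing bias.

**Corollary 1** *Under (A1)–(A6), the distributional limits in (i) and (ii) hold for $\sqrt{nh}(\tilde g_1-g_1-\beta_n)$ and $\sqrt{nh}(\hat g_1-g_1-\beta_n)$, with $v$ replaced by $\sigma^2|b|\int k^2/(\int k)^2$. If $\sigma>0$, then $\hat g_1-\tilde g_1=o_p(1/\sqrt{nh})$ if and only if $nh^2\to\infty$.*

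If only the covariate is transformed, as for the estimator $\hat g_2$ in [7], these results hold without any condition on $\omega$. Section 3.7 shows that the $o$ in (A4) cannot be replaced by $O$.

## 3 Proof of Theorem 1

Sections 3.1 and 3.2 treat windows at nonrandom locations. Sections 3.3 and 3.4 transfer their properties to a window at a sample quantile. Section 3.5 derives an invariance principle, and Section 3.6 completes the proof.

Constants $C$ depend only on the distribution of the data and on $g$, $k$ and $\lambda$. Let $\mathcal F_i$ be the $\sigma$-field generated by the observations up to time $i$. Put $\kappa=1-2/r\in(0,1)$ and $p=2+\kappa$.

Two standard facts are used. First, if $\zeta$ is $\mathcal F_i$-measurable and $\zeta'$ depends on the observations from time $i+j$ on, then
$$|Cov(\zeta,\zeta')|\le4\alpha(j)\|\zeta\|_\infty\|\zeta'\|_\infty.\tag{2}$$
Second, the empirical process of a real stationary sequence with continuous CDF and $\alpha(j)=O(j^{-a})$, $a>1$, converges weakly in the supremum norm (Rio (2017) [10], Theorem 7.2). Hence the three empirical CDF's have uniform error $O_p(n^{-1/2})$, and
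$$\max_{i\le n}\big(\|\hat V_i-V_i\|_\infty+|\hat W_i-W_i|\big)=O_p(n^{-1/2}).\tag{3}$$

The expansions in Lemmas 1 and 3 adapt the Lindeberg method for mixing sequences of Rio (1995) [9] and Dedecker and Rio (2008) [3].

### 3.1 Moment calculation for short intervals

**Lemma 1** *Let $|\psi|\le1$, and let $I\subset J$ be an interval of length $a>0$. Let $\eta_i$ be $\psi(V_i,W_i)1\{W_i\in I\}$ minus its mean, and put $S_q(I)=\sum_{i=1}^q\eta_i$. Then*
$$\sum_{j\ge1}|E\eta_0\eta_j|\le Ca^{1+\kappa},\qquad ES_q(I)^2\le Cqa,\tag{4}$$
$$E|S_q(I)|^p\le C[qa+(qa)^{p/2}],\tag{5}$$
$$\Big\|\sup_{I'\subset I}|S_q(I')|\Big\|_p\le C(1+qa)^{1/2},\tag{6}$$
*where the supremum is over subintervals of $I$.*

*Proof.* We have $E\eta_0^2\le a$, and (A2) gives $E|\eta_0\eta_j|\le Ca^2$ for $j\ge1$. Thus (4) follows from (2) and
$$\sum_{j\ge1}\min(a^2,j^{-r})\le Ca^{1+\kappa}.\tag{7}$$

For (5), write $S_i=S_i(I)$, with $S_i=0$ for $i\le0$, and let $f(y)=|y|^p$. Then $f''$ is $\kappa$-Hölder, and $Ef''(S_i)\le C(qa)^{\kappa/2}$ for $i\le q$. Suppose that $|\zeta|\le4$ and that $\zeta$ depends on the observations from time $i$ on. For an integer $d\ge1$, write $f''(S_{i-d})$ as the sum over $l\ge0$ of $f''(S_{i-2^ld})-f''(S_{i-2^{l+1}d})$. By (2),
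$$|Cov(f''(S_{i-d}),\zeta)|\le C\sum_{l\ge0}(2^ld)^{\kappa-r}\le Cd^{\kappa-r}.\tag{8}$$

For $1\le i\le q$, Taylor's formula gives
$$Ef(S_i)-Ef(S_{i-1})\le E[f'(S_{i-1})\eta_i]+CE[\eta_i^2(1+f''(S_{i-1}))].\tag{9}$$
Let $\ell=\lceil1/a\rceil$. Since $y^\kappa\le1+y$ for $y\ge0$,
$$f''(S_{i-1})\le f''(S_{i-\ell})+C\Big(1+\sum_{1\le j<\ell}|\eta_{i-j}|\Big).$$
By (8), the last term in (9) is therefore at most
$$C[a(qa)^{\kappa/2}+\ell^{\kappa-r}+a+\ell a^2]\le Ca[1+(qa)^{\kappa/2}].$$

The first term on the right of (9) equals $\sum_{j=1}^{i-1}E[\Theta_j\eta_{i-j}\eta_i]$, where $\Theta_j=\int_0^1f''(S_{i-j-1}+u\eta_{i-j})\,du$. Put $\ell_j=\max(j,\ell)$. The variable $\Theta_j-f''(S_{i-j-\ell_j})$ is $\mathcal F_{i-j}$-measurable and bounded by $C\ell_j^\kappa$. By (2) and (8),
$$|E[\Theta_j\eta_{i-j}\eta_i]|\le C\big[\ell_j^\kappa\min(a^2,j^{-r})+\ell_j^{\kappa-r}+(qa)^{\kappa/2}|E\eta_0\eta_j|\big].$$
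By (4), (7) and $r\ge2+\kappa$, the sum over $j$ is at most $Ca[1+(qa)^{\kappa/2}]$. Summing (9) over $i$ proves (5).

For (6), split $I$ into $M=\lceil qa\rceil$ equal cells. By (5), the sum $S_q$ over $2^l$ adjacent cells has $L^p$ norm at most $C2^{l/2}$. Any union of adjacent cells splits into dyadic unions, at most two of each size. The maximum over all unions of adjacent cells thus has norm at most
$$C\sum_{2^l\le M}(M2^{-l})^{1/p}2^{l/2}\le CM^{1/2}.$$
For a subinterval of one cell, $|S_q|$ is at most one plus the number of $W_i$ in that cell. This number has bounded $L^p$ norm by (5), so incomplete cells contribute at most $CM^{1/p}$. ∎

### 3.2 Windows at nonrandom locations

Let $e_i=g(V_i)-\mu(W_i)$. For a set $A$ of consecutive indices, define
$$N_A(t)=\sum_{i\in A}1\{W_i\le t\},\qquad L_A^t(s)=\frac{N_A(t+sh)-N_A(t)}\nu,$$
$$B_A^t(s)=\nu^{-1/2}\sum_{i\in A}e_i\big[1\{W_i\le t+sh\}-1\{W_i\le t\}\big].$$
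The subscript is omitted when $A=\{1,\dots,n\}$. Almost surely, $\hat W_i=N(W_i)/n$.

Convergence and asymptotic equicontinuity of processes refer to the supremum norm on each bounded interval. Let $\mathbb B$ be a two-sided standard Brownian motion independent of $G$.

**Lemma 2** *Let $t_n\to w_0$ be nonrandom and let $|A|/n\to\vartheta\in(0,1]$. Then $L_A^{t_n}(s)\to\vartheta s$ locally uniformly in probability, and*
$$\big(B_A^{t_n},\ n^{-1/2}[N_A(w_0)-|A|w_0]\big)\Rightarrow\sqrt\vartheta\,(\sigma\mathbb B,\tau G).$$

*Proof.* The first claim follows from (4) and monotonicity. To prove asymptotic equicontinuity, cover a bounded interval by $O(1/\delta)$ intervals of length $\delta$. By (6), the probability that $B_A^{t_n}$ oscillates by more than $\varepsilon$ on one of them has limit superior $O(\varepsilon^{-p}\delta^{p/2-1})$.

The finite-dimensional limits follow by the classical blocking method; compare Robinson (1983) [11]. Take a compactly supported step function $\phi$ and a number $y$, and put
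$$\zeta_i=\nu^{-1/2}e_i\phi((W_i-t_n)/h)+yn^{-1/2}(1\{W_i\le w_0\}-w_0).$$
The absolute cross-covariances of the two parts, summed over all lags, are
$$O\Big((n\nu)^{-1/2}\Big[h+\sum_{j\ge1}\min(h,j^{-r})\Big]\Big)=O(n^{-1}h^{1/2-1/r})=o(1/n).$$
Together with (4) and (A4), this shows that a sum of $q\to\infty$ consecutive $\zeta_i$ has variance $(q/n)[\sigma^2\int\phi^2+y^2\tau^2+o(1)]$. It also shows that $\sum_j|Cov(\zeta_0,\zeta_j)|=O(1/n)$.

Use blocks of length $q=\lfloor n^{2/5}\rfloor$ separated by gaps of length $\lfloor n^{1/3}\rfloor$. The gaps and the last incomplete block contain $o(n)$ indices and are negligible in $L^2$. By (2), treating the block sums as independent changes the characteristic function by $O(n^{3/5-r/3})=o(1)$. By (5) for the first part of $\zeta_i$ and boundedness for the second, the $p$th absolute moments of the block sums add up to
$$O\big(\nu^{-\kappa/2}+(q/n)^{\kappa/2}+(q/\sqrt n)^\kappa\big)=o(1).$$
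Lyapunov's theorem completes the proof. ∎

### 3.3 Conditional normal approximation for counts

For fixed $t$, let $\xi_i=1\{W_i\le t\}-t$, $\gamma_j=E\xi_0\xi_j$ and $S_q=\sum_{i=1}^q\xi_i$.

A standard coboundary argument shows that $\tau>0$. Take $t=w_0$ and suppose that $\tau=0$. Then $ES_q^2=-2\sum_{j\ge1}\min(j,q)\gamma_j$ is bounded, so $q^{-1}\sum_{i\le q}S_i$ has a weak limit point $\zeta$ in $L^2$. It satisfies $\zeta-\zeta\circ\mathcal S=\xi_1$, where $\mathcal S$ is the time shift. Hence $e^{2\pi\mathrm i\zeta}$ is an eigenfunction of $\mathcal S$ with eigenvalue $e^{2\pi\mathrm iw_0}\ne1$. This is impossible for a mixing sequence.

The function $\tau^2(t)$ is continuous by dominated convergence. After shrinking $J$, it is therefore bounded away from zero on $J$.

**Lemma 3** *Let $t\in J$, $q\ge1$ and $x\ge1$. Let $\chi$ be an $\mathcal F_0$-measurable random function on $\mathbb R$, and put*
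$$\mathcal E=\Big|E\chi(S_q+xG)-E\chi\big(\sqrt{q\tau^2(t)+x^2}\,G\big)\Big|.$$
*(a) If $|\chi|\le1$, then $\mathcal E\le C/x$.*

*(b) If $\int|\chi(y)|\,dy\le1$, then $\mathcal E\le C/x^2$.*

*Proof.* Let $f$ be a bounded $\mathcal F_0$-measurable random function with nonrandom bounds $|f^{(l)}|\le c_l$ for $l=1,2,3$. We first show that, for $i\ge1$,
$$|Ef(S_i)-Ef(S_{i-1}+\tau(t)G)|\le C[c_3+(c_1+c_2)i^{1-r}].\tag{10}$$
By Taylor's formula,
$$Ef(S_i)-Ef(S_{i-1})=E[f'(S_{i-1})\xi_i]+\tfrac12E[f''(S_{i-1})\xi_i^2]+O(c_3).$$
Write $f'(S_{i-1})$ as $f'(0)$ plus its successive increments, and expand each increment. Applying (2) to $f'(0)$ and to the remainders gives
$$E[f'(S_{i-1})\xi_i]=\sum_{j=1}^{i-1}E[f''(S_{i-j-1})\xi_{i-j}\xi_i]+O(c_3+c_1i^{-r}).$$

Let $0\le j<i$ and $l\ge1$. If $\zeta$ is $\mathcal F_{i-j-l}$-measurable, then (2) can be used at either gap, so
$$|Cov(\zeta,\xi_{i-j}\xi_i)|\le C\|\zeta\|_\infty\max(j,l)^{-r}.$$
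Apply this to $f''(0)$ and to the successive increments that make up $f''(S_{i-j-1})$. Since also $|f''(S_{i-j-1})-f''(S_{i-1})|\le c_3j$, we get
$$E[f''(S_{i-j-1})\xi_{i-j}\xi_i]=\gamma_jEf''(S_{i-1})+O\big(c_3(1+j)^{1-r}+c_2i^{-r}\big).$$
Sum over $j$, using $r>2$ and $\sum_{j\ge i}|\gamma_j|\le Ci^{1-r}$. It follows that $Ef(S_i)-Ef(S_{i-1})$ equals $\frac12\tau^2(t)Ef''(S_{i-1})$, up to the error allowed in (10). By Taylor's formula, so does $Ef(S_{i-1}+\tau(t)G)-Ef(S_{i-1})$. This proves (10).

Now let $f_i$ be the convolution of $\chi$ with the centered normal density of variance $x_i^2=x^2+(q-i)\tau^2(t)$. Then
$$\mathcal E\le\sum_{i=1}^q|Ef_i(S_i)-Ef_i(S_{i-1}+\tau(t)G)|.$$
In (10) we may take $c_l=Cx_i^{-l}$ in case (a), and $c_l=Cx_i^{-l-1}$ in case (b). The claims follow from $\sum_ix_i^{-3}\le C/x$, $\sum_ix_i^{-4}\le C/x^2$ and $\sum_ii^{1-r}<\infty$. ∎

### 3.4 Windows at a sample quantile

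In this section $nh^2\to0$. Let $n'\le n$ with $n'/n\to1$, and write $N'=N_{\{1,\dots,n'\}}$. Define
$$t'=\max\{t\in w_0+h\mathbb Z:N'(t)\le n'w_0\},\qquad\Delta'=\frac{n'w_0-N'(t')}{\nu},$$
and, for $K\ge1$,
$$\mathcal T_K=\{t\in w_0+h\mathbb Z:|t-w_0|\le K/\sqrt n\}.$$
For large $n$, we have $\mathcal T_K\subset J$ and $|\mathcal T_K|\le3K\sqrt n/\nu$. Since $Var\,N'(t)\le Cn$, Chebyshev's inequality gives
$$\limsup_nP(t'\notin\mathcal T_K)\le CK^{-2}.\tag{11}$$

The number of possible locations of $t'$ tends to infinity. The next lemma shows that $t'$ still does not select a location where a given part of the sample behaves atypically.

**Lemma 4** *(a) $P(0\le\Delta'\le2)\to1$.*

*(b) Let $A$ be an initial or terminal segment of $\{1,\dots,n'\}$ with $n'-|A|\ge\delta n$, for a fixed $\delta>0$. Let $\Omega_t=\Omega_{n,t}$ be events determined by the observations in $A$. Then for every $K\ge1$,*
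$$\limsup_nP(\Omega_{t'})\le CK^{-2}+CK\delta^{-1/2}\limsup_n\max_{t\in\mathcal T_K}P(\Omega_t).$$

*Proof.* We show that, for $A$ and $\Omega_t$ as in (b), all large $n$ and all $\rho\ge1$,
$$P\Big(\bigcup_{t\in\mathcal T_K}\Omega_t\cap\{|N'(t)-n'w_0|\le\rho\}\Big)\le\frac{CK\rho}{\nu\sqrt\delta}\max_{t\in\mathcal T_K}P(\Omega_t)+CK\rho^{-1/4}.\tag{12}$$
The assumptions are invariant under time reversal, so we may take $A$ to be an initial segment. Split the remaining indices into consecutive segments $A'$ and $A''$, where $A''$ comes last and has length
$$q=\min(\lceil\rho^{3/2}\sqrt n\rceil,\ n'-|A|).$$
Write $N'(t)-n'w_0=U(t)+S''+\Gamma(t)$, where
$$U(t)=N_{A\cup A'}(t)+qt-n'w_0,\qquad S''=N_{A''}(w_0)-qw_0,$$
$$\Gamma(t)=N_{A''}(t)-N_{A''}(w_0)-q(t-w_0).$$
By (6), $E\max_{\mathcal T_K}|\Gamma|\le CK^{1/2}\rho^{3/4}$. Hence, outside an event of probability $CK\rho^{-1/4}$, both $\max_{\mathcal T_K}|\Gamma|$ and $\sqrt\rho\,|G|$ are at most $\rho$.

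Let $\chi(y)$ be the indicator that, for some $t\in\mathcal T_K$, $\Omega_t$ occurs and $|U(t)+y|\le3\rho$. This random function is determined by the observations preceding $A''$. The left side of (12) is at most $E\chi(S''+\sqrt\rho\,G)+CK\rho^{-1/4}$. Put $x^2=q\tau^2+\rho$. Lemma 3(a), followed by the union bound, gives
$$E\chi(S''+\sqrt\rho\,G)\le C\rho^{-1/2}+\sum_{t\in\mathcal T_K}P(\Omega_t,\ |U(t)+xG|\le3\rho).$$

For each $t$, apply Lemma 3(b) to the centered count on $A'$. The test function is $1_{\Omega_t}$ times the indicator of an interval of length $6\rho$ determined by $A$. The resulting normal variance is $|A'|\tau^2(t)+x^2\ge\delta n/C$. Therefore
$$P(\Omega_t,\ |U(t)+xG|\le3\rho)\le\frac{C\rho P(\Omega_t)}{\sqrt{\delta n}}+\frac{C\rho}{x^2}1\{A'\ne\emptyset\}.$$
If $A'\ne\emptyset$, then $q\ge\rho^{3/2}\sqrt n$, so $\rho/x^2\le C(\rho n)^{-1/2}$. Summing over $\mathcal T_K$ proves (12).

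To prove (a), let $A_1$ and $A_2$ be the two halves of $\{1,\dots,n'\}$. By the definition of $t'$,
$$0\le\Delta'\le L_{A_1}^{t'}(1)+L_{A_2}^{t'}(1).$$
If $\Delta'>2$, the larger summand lies in $(2^l,2^{l+1}]$ for some $l\ge0$, and then $\Delta'\le2^{l+2}$. For $t\in\mathcal T_K$ and large $n$, the variable $L_{A_j}^t(1)$ has mean at most $2/3$ and variance at most $C/\nu$. So $\Omega_t=\{L_{A_j}^t(1)>2^l\}$ has probability at most $C4^{-l}/\nu$. Applying (12) with $\rho=2^{l+2}\nu$ gives
$$P(\Delta'>2,\ t'\in\mathcal T_K)\le CK\sum_{l\ge0}\big[2^{-l}\nu^{-1}+(2^l\nu)^{-1/4}\big]\to0.$$
With (11), this proves (a). Part (b) follows from (a), (11), and (12) with $\rho=2\nu$. ∎

Lemma 2 holds for every sequence $t_n\to w_0$. In applications of Lemma 4(b), it can therefore be used at the point of $\mathcal T_K$ that maximizes $P(\Omega_t)$.

### 3.5 An invariance principle in the rank scale

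Define
$$\hat B_A(s)=\nu^{-1/2}\sum_{i\in A}e_i\big[1\{\hat W_i\le w_0+sh\}-1\{\hat W_i\le w_0\}\big],$$
where $\hat W_i$ is always computed from the full sample. Let $(\theta_yf)(s)=f(y+s)-f(y)$.

**Lemma 5** *If $nh^2\to c\in[0,\infty]$, then $(B^{w_0},\hat B)\Rightarrow\sigma(\mathbb B,\hat{\mathbb B})$. For $c>0$, $\hat{\mathbb B}=\theta_{\tau G/\sqrt c}\,\mathbb B$, with zero shift when $c=\infty$. For $c=0$, $\hat{\mathbb B}$ is an independent copy of $\mathbb B$.*

*Proof.* **Step 1: representation as a shift.** Let $t^*$ be a random point such that
$$\Delta:=\frac{nw_0-N(t^*)}\nu=O_p(1),\qquad L^{t^*}(s)\to s\ \text{ locally uniformly in probability}.\tag{13}$$
With $y_i=(W_i-t^*)/h$, we have the identity
$$(\hat W_i-w_0)/h=L^{t^*}(y_i)-\Delta.\tag{14}$$
Since $L^{t^*}$ is nondecreasing, the set $\{i:\hat W_i\le w_0+sh\}$ equals $\{i:y_i\le y(s)\}$ for some $y(s)=s+\Delta+o_p(1)$, uniformly for bounded $s$. Hence, whenever $B_A^{t^*}$ is asymptotically equicontinuous,
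$$\hat B_A=\theta_\Delta B_A^{t^*}+o_p(1).\tag{15}$$

If $c>0$, take $t^*=w_0$. Lemma 2 gives (13) and $(B^{w_0},\Delta)\Rightarrow(\sigma\mathbb B,\tau G/\sqrt c)$, so the claim follows from (15). From now on let $c=0$.

**Step 2: choice of the center.** Fix $T\ge0$, and put $q=\lfloor T^2\nu^2\rfloor$ and $n'=n-q$. Note that $q=o(n)$. Take $t^*=t'$ from Section 3.4.

The expected number of the last $q$ covariates within $2K/\sqrt n$ of $w_0$ is $O(q/\sqrt n)=o(\nu)$. By (11), these observations contribute $o_p(1)$ to $L^{t'}$, and
$$\Delta=\Delta'-S''/\nu+o_p(1),\qquad S''=\sum_{i=n'+1}^n(1\{W_i\le w_0\}-w_0)=O_p(\nu).\tag{16}$$
Apply Lemmas 2 and 4(b) to each half $A_j$ of $\{1,\dots,n'\}$, and let $K\to\infty$. This gives $L_{A_j}^{t'}(s)\to s/2$ locally uniformly in probability. Together with Lemma 4(a) and (16), it verifies (13).

Fix $\delta\in(0,1/2)$ and let $A=\{1,\dots,\lfloor(1-\delta)n\rfloor\}$. The same two lemmas, applied to the event that the modulus of continuity exceeds $\varepsilon$, show that $B_A^{t'}$ is asymptotically equicontinuous. When $T=0$, this also holds for $A^c=\{1,\dots,n\}\setminus A$. Thus (15) is available in these cases, and $\hat B=\hat B_A+\hat B_{A^c}$ is asymptotically equicontinuous.

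**Step 3: averaging over the shift.** Let $T>0$. Take
$$\Phi(f)=\exp\Big(\mathrm i\sum_la_lf(s_l)\Big),$$
a finite sum with all $|s_l|\le s_0$, and put $\phi=E\Phi(\sigma\sqrt{1-\delta}\,\mathbb B)$. Let $\zeta_n$ be determined by the observations in $A$, with $|\zeta_n|\le1$. By (15), (16) and equicontinuity,
$$E[\zeta_n\Phi(\hat B_A)]=E\big[\zeta_n\Phi\big(\theta_{\Delta'-(S''+\sqrt\nu G)/\nu}B_A^{t'}\big)\big]+o(1).$$
Here $\zeta_n$, $\Delta'$ and $B_A^{t'}$ are $\mathcal F_{n'}$-measurable. Since $(q\tau^2+\nu)/\nu^2\to T^2\tau^2$, Lemma 3(a) with $x=\sqrt\nu$ replaces the shift by $\Delta'+T\tau G$ at a cost $o(1)$. On $\{0\le\Delta'\le2\}$, dropping $\Delta'$ changes the conditional law of the shift by at most $C/T$ in total variation. Writing $\bar\Phi_T(f)=E\Phi(\theta_{T\tau G}f)$ for nonrandom $f$, we obtain
$$\limsup_n\big|E[\zeta_n\Phi(\hat B_A)]-E[\zeta_n\bar\Phi_T(B_A^{t'})]\big|\le C/T.\tag{17}$$

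The functional $\bar\Phi_T$ is bounded and continuous under locally uniform convergence. For $f=\sigma\sqrt{1-\delta}\,\mathbb B$, the variables $\Phi(\theta_yf)$ and $\Phi(\theta_zf)$ have mean $\phi$, and they are independent when $|y-z|>2s_0$. Hence $E|\bar\Phi_T(f)-\phi|^2\le Cs_0/T$.

Apply Lemmas 2 and 4(b) to $\Omega_t=\{|\bar\Phi_T(B_A^t)-\phi|\ge\varepsilon\}$. With (17), this gives
$$\limsup_n\big|E[\zeta_n(\Phi(\hat B_A)-\phi)]\big|\le\frac CT+\varepsilon+\frac C{K^2}+\frac{CKs_0}{\sqrt\delta\,\varepsilon^2T}.$$
The left side does not depend on $T$, $K$ or $\varepsilon$. Letting $T\to\infty$, then $K\to\infty$ and $\varepsilon\to0$, shows that it is zero.

Now take $\zeta_n$ to be a functional of the same form as $\Phi$, evaluated at $B_A^{w_0}$. It follows that the finite-dimensional distributions of $(B_A^{w_0},\hat B_A)$ converge to those of two independent copies of $\sigma\sqrt{1-\delta}\,\mathbb B$.

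**Step 4: the omitted observations.** Use (15) for $A^c$ with $T=0$, so that $\Delta=\Delta'$. By Lemma 4(a),
$$\sup_{|s|\le s_0}|\hat B_{A^c}(s)|\le2\sup_{|s|\le s_0+2}|B_{A^c}^{t'}(s)|+o_p(1).$$
The terminal segment $A^c$ omits at least $n/3$ indices, so Lemma 4(b) applies with a constant independent of $\delta$. By Lemma 2,
$$\limsup_nP\Big(\sup_{|s|\le s_0}|\hat B_{A^c}(s)|>3\varepsilon\Big)\le\frac C{K^2}+CK\,P\Big(\sigma\sqrt\delta\sup_{|s|\le s_0+2}|\mathbb B(s)|\ge\varepsilon\Big).$$
The right side tends to zero as $\delta\to0$ and then $K\to\infty$. By Lemma 2, $B_{A^c}^{w_0}$ is negligible in the same sense. Letting $\delta\to0$ in Step 3 gives the required finite-dimensional limits, and Step 2 gives tightness. ∎

### 3.6 Calculation of $d_1$ and $d_2$

All the preceding arguments hold along subsequences. Every subsequence has a further subsequence on which $nh^2$ converges in $[0,\infty]$, so we may assume that $nh^2\to c$.

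By (A3), there is $s_0$ such that $k_n$ vanishes outside $(w_0-s_0h,w_0+s_0h)$ for large $n$. Its total variation is at most that of $k$. The Jordan decomposition and the layer-cake formula give
$$k_n(w)=\int1\{w\in H\}\,\pi_n(dH).\tag{18}$$
Here $H$ ranges over open or closed right half-lines with endpoint within $s_0h$ of $w_0$, and $\pi_n$ is a nonrandom signed measure of total variation at most $C$. Moreover, $\bar k_n(s):=k_n(w_0+sh)$ converges boundedly to $k(-bs)$ for almost every $s$.

**The denominators.** By (A2), there are almost surely no ties among the $W_i$ in $J$. By uniform consistency of the empirical CDF, with probability tending to one,
$$\nu\tilde f_\lambda=\sum_{j=1}^nk_n(j/n)=n\int_0^1k_n+O(1)=\nu E\hat f_\lambda+O(1).$$
By (4), $Var\,\hat f_\lambda=O(1/\nu)$. Therefore
$$\tilde f_\lambda-E\hat f_\lambda=O_p(\nu^{-1}),\qquad\hat f_\lambda-E\hat f_\lambda=O_p(\nu^{-1/2}),\qquad E\hat f_\lambda\to\frac{\int k}{|b|}.\tag{19}$$
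In particular, $d_2=O_p(\nu^{-1/2})$.

**Decomposition of $d_1$.** Write $\nu d_1=D_1+D_2+D_3$, where
$$D_1=\sum_i[g(\hat V_i)-g(V_i)]k_n(\hat W_i),$$
$$D_2=\sum_i[\mu(W_i)-\mu(w_0)][k_n(\hat W_i)-k_n(W_i)],$$
$$D_3=\sum_ie_i[k_n(\hat W_i)-k_n(W_i)].$$
Take $t^*=w_0$ if $c>0$, and $t^*=t'$ with $n'=n$ if $c=0$. By (3) and (13), it suffices to work, for each fixed large $M$, on the event where the maximum in (3) is below $M/\sqrt n$ and $|\Delta|\le M$.

**The term $D_1$.** Put $s_1=s_0+M+1$. By (13) and (14), outside an event of vanishing probability, $k_n(\hat W_i)\ne0$ implies $|W_i-t^*|\le s_1h$. Then $|D_1|\le CQ^{t^*}$, where
$$Q^t=\sum_{i=1}^n1\{|W_i-t|\le s_1h\}\sup_{\|y-V_i\|_\infty<M/\sqrt n}|g(y)-g(V_i)|.$$
For nonrandom $t$ near $w_0$, (A6) gives
$$EQ^t\le2s_1\nu\,\omega(M/\sqrt n)=o(\sqrt\nu).\tag{20}$$
For $c>0$, Markov's inequality yields $D_1=o_p(\sqrt\nu)$. For $c=0$, the same conclusion follows by splitting $Q^t$ over the two halves of the sample and applying Markov's inequality and Lemma 4(b) to each half. The modulus $\omega$ is used only for $D_1$, which vanishes if the responses are not transformed.

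**The term $D_2$.** By (18), $\sum_i|k_n(\hat W_i)-k_n(W_i)|$ is at most the $|\pi_n|$-integral of the number of $W_i$ within $M/\sqrt n$ of the endpoint of $H$. It is therefore $O_p(\sqrt n)$. It is also $O_p(\nu)$, because only $O_p(\nu)$ terms are nonzero. Every nonzero term has $|W_i-w_0|\le s_0h+M/\sqrt n$. Thus (A4) gives
$$D_2=o_p\big(\max(h,n^{-1/2})^{1/2}\min(\nu,\sqrt n)\big)=o_p(\sqrt\nu).\tag{21}$$

**Parts (i) and (ii).** By (4) and the continuity of $\mu$ at $w_0$, the variance of $\sum_i[\mu(W_i)-\mu(w_0)]k_n(W_i)$ is $o(\nu)$. With the bounds on $D_1$ and $D_2$, this gives
$$\sqrt\nu\,(m-Em,\ \tilde m-Em)=\Big(\int\bar k_n\,dB^{w_0},\ \int\bar k_n\,d\hat B\Big)+o_p(1).$$
By (18), for right-continuous $f$ of locally bounded variation,
$$\Big|\int\bar k_n\,df\Big|\le C\sup_{|s|\le s_0+1}|f(s)|.$$
By equicontinuity, both processes can therefore be replaced by their linear interpolations on a fixed grid. The error vanishes in probability as $n\to\infty$ and then the mesh tends to zero.

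For a fixed grid, the integrals are finite linear combinations of increments. Their coefficients converge to the cell averages of $k(-bs)$, and these averages converge to $k(-bs)$ in $L^2$ as the mesh tends to zero. Lemma 5 thus gives the limit
$$\sigma\Big(\int k(-bs)\,d\mathbb B(s),\ \int k(-bs)\,d\hat{\mathbb B}(s)\Big).$$
Given $G$, this vector is centered normal with variances $v$ and covariance $v\varrho$. This proves (ii). The marginal limits do not depend on $c$, so (i) follows by the subsequence argument.

**Part (iii).** By (ii),
$$\sqrt\nu\,d_1\Rightarrow\sqrt{2v(1-\varrho)}\,G_1.$$
The limit is zero when $c=\infty$. If $nh^2\not\to\infty$, choose a subsequence with $c<\infty$. We have $R_k(y)<1$ for $y\ne0$, because a nonzero function in $L^2(\mathbb R)$ cannot be periodic. Since $\tau>0$, it follows that $\varrho<1$ almost surely. So the limit is nondegenerate when $\sigma>0$.

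**Part (iv).** Under the additional conditions, (20) and the argument for (21) give $D_1+D_2=O_p(h\sqrt n)$.

For a half-line $H$ in (18), the sum $\sum_ie_i[1\{\hat W_i\in H\}-1\{W_i\in H\}]$ equals $\pm\sum_ie_i1\{W_i\in I'\}$ for an interval $I'$ within $M/\sqrt n$ of the endpoint of $H$. By (6), the supremum of the absolute value over such intervals has mean $O(n^{1/4})$, uniformly in $H$. Integrating with respect to $|\pi_n|$ gives $D_3=O_p(n^{1/4})$. Dividing by $\nu$ proves (iv). ∎

*Proof of Corollary 1.* Since $\mu$ is continuous at $w_0$, we have $\beta_n\to0$. Also,
$$\hat g_1-g_1-\beta_n=\frac{(\tilde m-Em)-\beta_n(\tilde f_\lambda-E\hat f_\lambda)}{\tilde f_\lambda},$$
and the same identity holds for $\tilde g_1$ with $m$ and $\hat f_\lambda$. The claims follow from (19) and Theorem 1. ∎

### 3.7 Sharpness of the smoothness condition in (A4)

Let $\Lambda(z)=\operatorname{sgn}(z-\frac12)|z-\frac12|^{1/2}$. Take IID data in which $(X,Z)$ has density $1+(2x-1)\Lambda(z)$ on $[0,1]^2$ and $Y$ is an independent uniform variable. Let $g(x,y)=x$, $\lambda(w)=w$, $w_0=\frac12$ and $k=1_{[-1,1)}$. Suppose that $h\to0$ and $nh^2\to\infty$.

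Here $\mu=\frac12+\Lambda/6$, so all the assumptions hold except that the $o$ in (A4) becomes $O$. The arguments for $D_1$ and for $D_3=\sqrt\nu\int\bar k_n\,d(\hat B-B^{w_0})$ do not use that condition, so both terms are still $o_p(\sqrt\nu)$.

The nonzero terms of $D_2$ come from points within $O_p(n^{-1/2})$ of $w_0\pm h$. At these points $\mu-\mu(w_0)=\pm(1+o_p(1))\sqrt h/6$. Hence
$$\sqrt\nu\,d_1=-\frac1{6\sqrt n}\sum_{t=w_0\pm h}[N(t)-nt]+o_p(1)\Rightarrow N(0,1/36).$$
Thus $d_1$ is not negligible, although $nh^2\to\infty$.

## 4 Conclusion

Under (A1)–(A6) with positive conditional variance, $nh^2\to\infty$ is the exact condition for the empirical CDF transformation to have a negligible effect on the kernel estimator. Under this condition, any finite collection of such estimators satisfying the assumptions has the same joint limit as the collection based on the true CDF's. For smaller bandwidths the two windows separate. At each point the estimators then differ at first order, but they keep the same centering and the same normal limit as long as $nh\to\infty$. Boundary points, unbounded $g$ and multivariate $Z$ are not treated here.

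## References

[1] P. K. Bhattacharya. Convergence of sample paths of normalized sums of induced order statistics. *Annals of Statistics*, 2:1034–1039, 1974.

[2] Y.-H. Cheng and T.-M. Huang. A conditional independence test for dependent data based on maximal conditional correlation. *Journal of Multivariate Analysis*, 107:210–226, 2012.

[3] J. Dedecker and E. Rio. On mean central limit theorems for stationary sequences. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44:693–726, 2008.

[4] O. P. Faugeras. A quantile-copula approach to conditional density estimation. *Journal of Multivariate Analysis*, 100:2083–2099, 2009.

[5] G. Geenens, A. Charpentier, and D. Paindaveine. Probit transformation for nonparametric kernel estimation of the copula density. *Bernoulli*, 23:1848–1873, 2017.

[6] T.-M. Huang. Testing conditional independence using maximal nonlinear conditional correlation. *Annals of Statistics*, 38:2047–2091, 2010.

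[7] T.-M. Huang. 轉換資料的核迴歸估計量的漸進分布 (Asymptotic distributions of kernel regression estimators for transformed data). National Science Council report NSC 100-2118-M-004-006, National Chengchi University, 2012.

[8] K. L. Mehra, Y. S. Ramakrishnaiah, and M. Sudhakara Rao. Asymptotic normality of rank nearest neighbor regression function estimators under strong mixing. *Yokohama Mathematical Journal*, 39:49–60, 1991.

[9] E. Rio. About the Lindeberg method for strongly mixing sequences. *ESAIM: Probability and Statistics*, 1:35–61, 1995.

[10] E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[11] P. M. Robinson. Nonparametric estimators for time series. *Journal of Time Series Analysis*, 4:185–207, 1983.

[12] W. Stute. Asymptotic normality of nearest neighbor regression function estimates. *Annals of Statistics*, 12:917–926, 1984.

[13] S.-S. Yang. Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *Journal of the American Statistical Association*, 76:658–662, 1981.

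[14] K. Yoshihara. Asymptotic normality of nearest neighbor regression function estimates based on some dependent observations. *Yokohama Mathematical Journal*, 36:55–68, 1988.
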